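# Deterministic equivalents of stochastic programming problems can be incompressible

Claude

*Autonomous unpublished manuscript*

**Abstract**

A two-stage stochastic linear program with $m$ independent two-valued parameters has $2^m$ scenarios, and its deterministic equivalent repeats the second-stage constraints for each of them. We show, without complexity assumptions, that this formulation can be optimal up to an arbitrarily small fraction. For every fixed $\delta>0$ we construct problems of input size polynomial in $m$, with fixed complete recourse, for which every linear or semidefinite program representing the expected value function has size at least $1-\delta$ times the number of inequalities in the deterministic equivalent. Size means the number of inequalities, or the total order of the matrix inequalities. We also give problems of input size polylogarithmic in $1/\varepsilon$, with two-valued or with uniform parameters, for which accuracy $\varepsilon$ requires size $1/\varepsilon$ up to polylogarithmic factors. For the expected maximum flow in certain polynomial-size networks with $m$ independently failing edges, as a function of the capacities, exact representation requires size $2^{(1-\delta)m}$.

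## 1 Introduction

In two-stage stochastic programming a decision is fixed before some of the data are known, and is corrected once they have been observed. We study the linear model

$$\max\{c^Tx+Q(x)\mid x\in X\},\qquad Q(x)=E[\max\{\mathbf q^Ty\mid Wy\le \mathbf h-Tx\}],$$

where $X$ is a polytope and random parameters are printed in boldface. The function $Q$ is the *expected value function*. The recourse is *fixed*, since $W$ is deterministic. It is *complete* if the second stage is feasible for every right-hand side.

With finitely many scenarios the model is a linear program, the *deterministic equivalent*, which contains one copy of the second stage per scenario. Dyer and Stougie [6] pointed out that independent two-valued parameters make this program exponentially larger than the input. Using networks with independently failing edges, they proved that the problem is then ♯P-hard. Their argument for uniformly distributed parameters was corrected by Hanasusanto, Kuhn and Wiesemann [11], and Buchheim [3] has proved hardness for very small second stages.

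These results do not say how large an equivalent program has to be. Auxiliary variables can shorten a description exponentially, and this happens for some stochastic programs [1]. Hardness excludes an efficiently constructible linear program of polynomial size, provided ♯P is intractable. It is compatible with a general reformulation that replaces $K$ copies of the second stage by $\sqrt K$ copies, or by $K/2$. We show that there is no such reformulation, even with semidefinite constraints, arbitrary real coefficients and unlimited time for finding it. For every fixed $\delta>0$ there are problems with $m$ fair coins and input size polynomial in $m$ in which no representation of $Q$ saves more than a fraction $\delta$ of the inequalities.

The question belongs to the theory of extended formulations, which began with Yannakakis [22]. Fiorini et al. [8] proved an exponential lower bound for linear formulations of the correlation polytope. What we need is a bound close to the number $N$ of facets (or, by polarity, vertices), in dimension polylogarithmic in $N$. For linear formulations, Kaibel and Weltge [12] obtain $N^{\log_2(3/2)}$ in such dimension. Kwan, Sauermann and Zhao [15] obtain $N^{1-o(1)}$ in the larger dimension $N^{o(1)}$. For semidefinite formulations, the bound of Lee, Raghavendra and Steurer [17, Theorem 1.8] is about the fourth root of the number of inequalities used in the proof. Exponential semidefinite bounds have recently been proved for constraint satisfaction, matching and other problems [7, 13, 19]. To our knowledge none of this work reaches a constant fraction of $N$, even for linear formulations. We obtain $(1-\delta)N$ for semidefinite formulations, in dimension polylogarithmic in $N$ for fixed $\delta$.

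Section 2 defines formulations and their size. Section 3 proves the underlying bound on positive semidefinite rank. Section 4 applies it to discrete distributions, to continuous distributions, and to networks with failing edges.

## 2 Reformulations of the deterministic equivalent problem

For scenarios $(q^j,h^j)$ with probabilities $\pi_j$, $j=1,\dots,K$, the deterministic equivalent is

$$\max\Big\{c^Tx+\sum_{j=1}^K\pi_j(q^j)^Ty^j\ \Big|\ x\in X,\ \ Tx+Wy^j\le h^j\ \ (j=1,\dots,K)\Big\}.$$

We write $\Delta$ for its number of inequalities. Maximizing over the $y^j$ alone gives $Q(x)$, so the same constraints serve for every $c$. We ask the same of a reformulation. Some such requirement is necessary, because a single optimal value is reproduced by a trivial program.

**Definition 2.1** *A* formulation of size $r$ *consists of an affine function $f(x,y)$, an affine map $L(x,y)$ into the symmetric $r\times r$ matrices, and an affine subspace $\mathcal E$. Its value is*

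$$\tilde Q(x)=\sup\{f(x,y)\mid L(x,y)\succeq0,\ (x,y)\in\mathcal E\}.$$

*It is* exact *if $\tilde Q=Q$ on $X$, and* $\varepsilon$-approximate *if $|\tilde Q-Q|\le\frac12|Q|+\varepsilon$ on $X$.*

Variables and equations are not counted. Several matrix inequalities are combined into a block-diagonal one, so a linear program with $r$ inequalities has size $r$. Allowing a relative error in addition to $\varepsilon$ only strengthens our lower bounds.

The *psd rank* of a nonnegative matrix $M$ is the least $r$ such that $M_{aj}=\operatorname{Tr}(A_aB_j)$ for positive semidefinite $r\times r$ matrices $A_a,B_j$. We use the following form of the factorization theorem of [8, 9, 22].

**Lemma 2.1** *Let $\mathcal S$ be defined by linear equations and a linear matrix inequality $L\succeq0$ of order $r$. If the affine functions $f_a$ are nonnegative on $\mathcal S$ and the points $v_j$ lie in $\mathcal S$, then the matrix $(f_a(v_j))$ has psd rank at most $r+1$.*

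PROOF. Work in the affine hull of $\mathcal S$. The kernel of $L$ at a relative interior point of $\mathcal S$ lies in its kernel at every point of this hull. After restricting $L$ to the orthogonal complement of that kernel, the inequality is strictly feasible. Conic duality then gives $f_a=\operatorname{Tr}(A_aL)+c_a$ with $A_a\succeq0$ and $c_a\ge0$. Take the factors $\operatorname{diag}(A_a,c_a)$ and $\operatorname{diag}(L(v_j),1)$. □

## 3 Rank of the design matrix

Our matrix is built from a family of nearly disjoint sets, of the kind used by Nisan and Wigderson [18].

**Definition 3.1** *Let $b$ be odd and put $\ell=b^{10}$. A* $b$-design *consists of finite sets $U_0\subseteq U$ and $N\le2^b$ subsets $S_a\subseteq U$, all of the same size $p\ge b^{154}$, such that*

$$|S_a\cap U_0|=\ell,\qquad |S_a\cap S_{a'}|<b/2\quad(a\ne a').$$

*For $s\in\{-1,1\}^{U_0}$, $J\subseteq U$ and even $k\ge2$, let*

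$$z_a=\sum_{u\in S_a\cap U_0}s_u,\qquad n_a=|S_a\cap J|,\qquad \varphi(n)=\frac1{k!}\prod_{j=1}^k(n-j).$$

*The* design matrix *with shift $\zeta\ge0$ has entries*

$$M_{a,(s,J)}=(z_a^2-1)\,\varphi(n_a)+\zeta .$$

The entries are nonnegative, since $z_a$ is odd and $\varphi\ge0$ on the integers. Note that $\varphi(0)=1$ and $\varphi(1)=\dots=\varphi(k)=0$. We have not tried to reduce the exponents.

**Theorem 3.1** *For every $\delta\in(0,1/4)$ there are an even $k$ and a number $b_0$ such that, for every $b$-design with $b\ge b_0$ and every $0\le\zeta\le b^{-39}$, the design matrix has psd rank greater than $(1-3\delta)N$.*

The two factors in $M$ have different tasks. If a factorization saves a fixed fraction of $N$, the zeros of $\varphi$ allow a change of basis in which a fixed fraction of the row factors become very small. The factor $z_a^2-1$ forbids this, because it is far from a sum of squares of low degree. We prepare the second step in two lemmas.

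### 3.1 A concentration inequality

The first lemma rests on a theorem of Grigoriev [10] and Laurent [16]. Its use for testing psd factorizations, against squares of matrix polynomials of low degree, is due to Lee, Raghavendra and Steurer [17]. We need the bound $\sqrt\ell$, so we include the calculation.

**Lemma 3.1** *Let $\ell\ge3$ be odd, let $s$ be uniform on $\{-1,1\}^\ell$, and let $z=\sum_i s_i$. There is a function $D(s)$ with $|D|\le\sqrt\ell$, $E[D]=1$ and $E[Dz^2]=0$, such that $E[Df^2]\ge0$ for every polynomial $f$ of degree at most $(\ell-1)/2$.*

PROOF. For a function $f$ on the cube, let $\bar f$ be the polynomial of degree at most $\ell$ whose value at $j=0,\dots,\ell$ is the average of $f$ over the points with $j$ negative coordinates. The Grigoriev–Laurent theorem states that the functional $f\mapsto\bar f(\ell/2)$ is nonnegative on squares of polynomials of degree at most $(\ell-1)/2$. See [16, Theorem 6], or [14, Theorem 1.4 and Section 2.1]. The functional maps $1$ to $1$ and $z^2$ to $0$.

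Lagrange interpolation gives $\bar f(\ell/2)=\sum_jc_j\bar f(j)$, with $c_j=\prod_{i\ne j}(\ell/2-i)/(j-i)$. Hence the functional is $E[Df]$, where $D=2^\ell c_j/\binom\ell j$ on level $j$. Since $\prod_{i=0}^\ell|\ell/2-i|=(\ell!!)^2/2^{\ell+1}$, on that level

$$|D|=\frac{\ell!!}{(\ell-1)!!\,|\ell-2j|}.$$

Finally, $|\ell-2j|\ge1$ and

$$\Big(\frac{\ell!!}{(\ell-1)!!}\Big)^2=\ell\prod_{i=1}^{(\ell-1)/2}\frac{(2i-1)(2i+1)}{(2i)^2}\le\ell.\qquad\square$$

Given a design and a uniformly random $s$, let $D_a$ be $D$ applied to the signs in $S_a\cap U_0$. The $D_a$ are dependent. They nevertheless satisfy a one-sided matrix concentration inequality.

**Lemma 3.2** *Take a $b$-design with $b\ge129$. Let $A_a$ be positive semidefinite matrices of order $r\le2^b$ with $\sum_aA_a\preceq I$ and operator norms $\|A_a\|\le b^{-37}$. Put*

$$H=-\ell^{-1/2}\sum_aD_aA_a,\qquad \Lambda=\max\{0,\lambda_{\max}(H)\}.$$

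*Then $E[\Lambda^2]\le2b^{-32}$.*

PROOF. Set $t=b^9$, $\kappa=4t^2$, $\eta=b^{-37}$, $\theta=b^{-16}$ and $\beta=4\kappa\eta$. Then

$$\kappa\eta\le\tfrac12,\qquad \kappa\beta=64/b\le\tfrac12,\qquad \beta\le\theta/2 .$$

Let $H_a=H+\ell^{-1/2}D_aA_a$, which is $H$ with term $a$ omitted. The eigenvalues of $H$ and $H_a$ lie in $[-1,1]$.

Let $C_t$ be the Chebyshev polynomial of degree $t$, and define

$$g(y)=C_t(1+2y)^2,\qquad w(y)=g(\max\{y,0\}).$$

The function $w$ is nondecreasing and at least 1, and $|g'|\le\kappa w$ on $[-1,1]$. For $y\le0$ this follows from $|C_t|\le1$ and $|C_t'|\le t^2$ on $[-1,1]$. For $y\ge0$ it follows because $C_t'/C_t$ decreases on $[1,\infty)$ and equals $t^2$ at 1. Thus both $f=g$ and $f=w$ satisfy

$$|f(y)-f(y')|\le\kappa\,(w(y)+w(y'))\,|y-y'|\qquad(y,y'\in[-1,1]).\tag{1}$$

Fix $a$ and the signs outside $S_a$. Every other $D_{a'}$ depends on at most $(b-1)/2$ of the remaining signs. The entries of $C_t(I+2H_a)$ are therefore polynomials in those signs of degree at most $t(b-1)/2\le(\ell-1)/2$. Now $\operatorname{Tr}(A_ag(H_a))$ is the sum of the squared entries of $A_a^{1/2}C_t(I+2H_a)$. Lemma 3.1 gives

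$$E[D_a\operatorname{Tr}(A_ag(H_a))]\ge0.\tag{2}$$

We next restore the omitted term. Take orthonormal eigenbases $u_i$ of $H$ and $v_j$ of $H_a$, with eigenvalues $\lambda_i$ and $\lambda_j'$, and put $\alpha_{ij}=u_i^TA_av_j$. Then

$$\operatorname{Tr}\big(A_a(f(H)-f(H_a))\big)=\sum_{i,j}\alpha_{ij}\,(f(\lambda_i)-f(\lambda'_j))\,u_i^Tv_j,$$

and $|(\lambda_i-\lambda_j')u_i^Tv_j|=|u_i^T(H-H_a)v_j|\le|\alpha_{ij}|$. Write $Y=\operatorname{Tr}(A_aw(H))$ and $Y'=\operatorname{Tr}(A_aw(H_a))$. By (1) and $A_a^2\preceq\eta A_a$,

$$\big|\operatorname{Tr}\big(A_a(f(H)-f(H_a))\big)\big|\le\kappa\sum_{i,j}\alpha_{ij}^2\,(w(\lambda_i)+w(\lambda'_j))\le\kappa\eta\,(Y+Y').$$

Taking $f=w$ shows that $Y'\le3Y$. For $f=g$ the right-hand side is therefore at most $\beta Y$. Combining this with (2), $|D_a|\le\sqrt\ell$ and $\sum_aA_a\preceq I$, we obtain

$$E[\operatorname{Tr}(Hg(H))]=-\ell^{-1/2}\sum_aE[D_a\operatorname{Tr}(A_ag(H))]\le\beta\,E[\operatorname{Tr}w(H)].$$

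So $E[\operatorname{Tr}\psi(H)]\le0$, where $\psi(y)=yg(y)-\beta w(y)$.

On $[-1,0]$ we have $\psi\ge-1-\beta$. On $[0,\beta]$ we have $\psi\ge-\beta e^{\kappa\beta}$, and on $[\beta,1]$ we have $\psi\ge0$. Hence $\psi\ge-2$ throughout. On $[\theta,1]$ we have $\psi\ge\theta g(\theta)/2$, and

$$g(\theta)\ge\tfrac14(1+2\sqrt\theta)^{2t}\ge\tfrac14\,2^{4t\sqrt\theta}=2^{4b-2}.$$

It follows that

$$\Pr\{\Lambda\ge\theta\}\le\frac{4r}{\theta g(\theta)}\le16\,b^{16}2^{-3b}\le\theta^2 .$$

Since $\Lambda\le1$, this gives $E[\Lambda^2]\le2\theta^2$. □

### 3.2 The rank bound

The first step below is a version of Clarkson's sampling argument [4], in the form for leverage scores used by Cohen et al. [5]. The second replaces independence by a hybrid argument like that of Bennett et al. [2].

PROOF OF THEOREM 3.1. Let $\nu=\ln(2/\delta)$ and let $k\ge2\nu/\delta$ be even. Throughout, $b$ is sufficiently large in terms of $\delta$. Put each point of $U$ in $J$ independently with probability $\nu/p$, and let

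$$Z=\{a\mid1\le n_a\le k\}.$$

The variable $n_a$ is binomial with mean $\nu$. Markov's inequality and $\varphi(n)\le1+\binom nk$ give the last two of the estimates

$$\delta/4\le\Pr\{n_a=0\}\le\delta/2,\qquad \Pr\{a\in Z\}\ge1-\delta,\qquad E[\varphi(n_a)]\le e^\nu=2/\delta.\tag{3}$$

Suppose that $M_{a,(s,J)}=\operatorname{Tr}(A_aB_{s,J})$ is a psd factorization of order $r\le(1-3\delta)N$. By restricting to the range of $\sum_aA_a$ and changing basis, we may assume $\sum_aA_a=I$. Put $\mu=b^{-38}$ and define

$$G=\sum_{a\in Z}A_a,\qquad R=(\mu I+G)^{-1},\qquad R_a=\Big(\mu I+\sum_{a'\in Z\setminus\{a\}}A_{a'}\Big)^{-1},\qquad \tau_a=\operatorname{Tr}(A_aR_a).$$

Let $R_a^\circ$ and $\tau_a^\circ$ be the values of $R_a$ and $\tau_a$ when $J$ is replaced by $J\setminus S_a$. They are independent of $J\cap S_a$.

*Step 1: the rows in $Z$.* Let $a\in Z$ and $C=R_a^{1/2}A_aR_a^{1/2}$. Then $\operatorname{Tr}C=\tau_a$, and

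$$\operatorname{Tr}(A_aR)=\operatorname{Tr}(C(I+C)^{-1})\ge\frac{\tau_a}{1+\tau_a}.$$

Consequently

$$\sum_{a\in Z}\frac{\tau_a}{1+\tau_a}\le\operatorname{Tr}(GR)\le r.\tag{4}$$

*Step 2: transfer to rows outside $Z$.* Fix any $a$, and let $\mathcal C$ be the set of $a'\neq a$ with $S_{a'}\cap S_a\cap J\ne\emptyset$. The inverses of $R_a$ and $R_a^\circ$ differ by a combination of the $A_{a'}$, $a'\in\mathcal C$, with coefficients in $\{-1,0,1\}$. The resolvent identity and Cauchy–Schwarz give

$$|\tau_a-\tau_a^\circ|\le\sum_{a'\in\mathcal C}|\operatorname{Tr}(A_aR_aA_{a'}R_a^\circ)|\le\Big(\sum_{a'\in\mathcal C}\operatorname{Tr}(A_aR_aA_{a'}R_a)\Big)^{1/2}\Big(\sum_{a'\in\mathcal C}\operatorname{Tr}(A_aR^\circ_aA_{a'}R^\circ_a)\Big)^{1/2}.$$

The first bracket is at most $\mu^{-2}\operatorname{Tr}A_a$. Given $J\setminus S_a$, the matrix $R_a^\circ$ is fixed, and each $a'$ belongs to $\mathcal C$ with probability at most $b\nu/p$. So the second bracket has expectation at most $(b\nu/p)\mu^{-2}\operatorname{Tr}A_a$. As $p\ge b^{154}$,

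$$E|\tau_a-\tau_a^\circ|\le\sqrt{\nu/b}\ \operatorname{Tr}A_a\le\delta\operatorname{Tr}A_a .$$

These errors sum to at most $\delta r\le\delta N$. The function $\tau/(1+\tau)$ is 1-Lipschitz for $\tau\ge0$. By (3), (4) and independence,

$$(1-\delta)\sum_aE\Big[\frac{\tau_a^\circ}{1+\tau_a^\circ}\Big]\le r+\delta N\le(1-\delta)^2N.$$

Markov's inequality now gives $\sum_a\Pr\{\tau_a^\circ>b\}\le(1+1/b)(1-\delta)N\le(1-\delta/2)N$. Define

$$\Gamma=\{a\mid n_a=0,\ \tau_a\le b\}.$$

If $n_a=0$ then $\tau_a=\tau_a^\circ$. Hence

$$E|\Gamma|=\sum_a\Pr\{n_a=0\}\Pr\{\tau_a^\circ\le b\}\ge\delta^2N/8.\tag{5}$$

*Step 3: the set $\Gamma$ must be small.* Fix $J$, let $s$ be uniform, and put

$$\tilde A_a=\mu R^{1/2}A_aR^{1/2},\qquad \tilde B_s=\mu^{-1}R^{-1/2}B_{s,J}R^{-1/2}.$$

Then $\operatorname{Tr}(\tilde A_a\tilde B_s)=M_{a,(s,J)}$ and $\sum_a\tilde A_a=\mu R\preceq I$. For $a\in\Gamma$ we have $R=R_a$, so $\|\tilde A_a\|\le\mu\tau_a\le b^{-37}$. Thus Lemma 3.2 applies to

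$$H=-\ell^{-1/2}\sum_{a\in\Gamma}D_a\tilde A_a .$$

The entries of $M$ in the rows of $Z$ equal $\zeta$, and $\zeta(1+1/\mu)\le1$. Therefore

$$\operatorname{Tr}\tilde B_s=\operatorname{Tr}\big((I+G/\mu)B_{s,J}\big)\le\sum_a\varphi(n_a)z_a^2+N .$$

Write $\Phi=\sum_a\varphi(n_a)$. Since $E_s[z_a^4]\le3\ell^2$, the $L^2$ norm of $\operatorname{Tr}\tilde B_s$ is at most $\sqrt3\,\ell\,\Phi+N$.

For $a\in\Gamma$ the entry of $M$ is $z_a^2-1+\zeta$. By Lemma 3.1, Cauchy–Schwarz and Lemma 3.2,

$$\frac{(1-\zeta)|\Gamma|}{b^5}=E_s[\operatorname{Tr}(H\tilde B_s)]\le E_s[\Lambda\operatorname{Tr}\tilde B_s]\le\sqrt2\,b^{-16}\big(\sqrt3\,b^{10}\Phi+N\big).$$

Hence $|\Gamma|\le5(\Phi+N)/b$ for every $J$. By (3), $E|\Gamma|\le5(2/\delta+1)N/b$. For large $b$ this contradicts (5). □

## 4 Size of two-stage decision problems

We treat two-valued parameters first, and then derive the result for uniform parameters from the same construction. The network problem needs a different design.

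### 4.1 Discrete distributions

In our problem the coins permute the first-stage vector, and the second stage pays for the worst violation among a fixed list of inequalities. The list is long enough that the constraints performing the permutation are a negligible part of the total.

**Theorem 4.1** *For every $\delta\in(0,1)$ there is a constant $C$ such that the following holds for all sufficiently large $m$. One can construct, in time polynomial in $m$, a two-stage linear problem with fixed complete recourse whose only random parameters are $m$ independent entries of $\mathbf h$, uniform on $\{-1,1\}$, and for which every exact formulation has size at least $(1-\delta)\Delta$. The same bound holds for every $\varepsilon$-approximate formulation with $\varepsilon\le2^{-m}m^{-C}$.*

PROOF. Take $k$ from Theorem 3.1, applied with $\delta/4$. Put $d=k+2$, $b=4m+1$ and $K=2^m$. Let $p$ be the least prime with $p\ge b^{154}$, so $p<2b^{154}$. Let $U=\mathbb F_p^2$, and let $U_0$ consist of the points whose first coordinate lies in a fixed set of $\ell=b^{10}$ field elements. For a polynomial $P$ over $\mathbb F_p$, let $S(P)\subset U$ be its graph.

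The first-stage variables $x_v$ are indexed by $v\in U^d$. There are $n=p^{2d}$ of them, and $X=[-1,1]^n$. For $i=1,\dots,m$, let $g_i$ be the permutation $(\alpha,\alpha')\mapsto(\alpha,\alpha'+\alpha^{2d+i})$ of $U$, acting on $U^d$ coordinatewise. Let $\boldsymbol\xi_1,\dots,\boldsymbol\xi_m$ be the random signs, and write $y^0=x$. The second stage is

$$\begin{aligned}
\max\quad&y_*+\textstyle\sum_{i=1}^mw_i\\
\text{s.t.}\quad&w_i\le\boldsymbol\xi_i&&(1\le i\le m),\\
&y^i_v\le y^{i-1}_v+1+w_i&&(1\le i\le m,\ v\in U^d),\\
&y^i_v\le y^{i-1}_{g_iv}+1-w_i&&(1\le i\le m,\ v\in U^d),\\
&y_*\le p^{-d}\textstyle\sum_{v\in S(P)^d}y^m_v&&(\deg P\le2d),\\
&y_*\le0 .
\end{aligned}$$

Every constraint bounds one variable from above in terms of earlier ones, so the recourse is complete. There are $p^{2d+1}=pn$ polynomials $P$, including zero. The problem thus has polynomial size, and with $N=Kpn$,

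$$\Delta=2n+K(pn+2mn+m+1)=(1+o(1))N.\tag{6}$$

For $\xi\in\{-1,1\}^m$, put $P_\xi(\alpha)=\sum_{i:\xi_i=1}\alpha^{2d+i}$. For each of the $N$ pairs $a=(\xi,P)$, define

$$S_a=S(P+P_\xi),\qquad f_a(x)=p^{-d}\sum_{v\in S_a^d}x_v .$$

The polynomials $P+P_\xi$ are distinct and have degree at most $2d+m$, so two of the $S_a$ share at most $2d+m$ points. For large $m$ these sets form a $b$-design.

Let $V(x,w)$ be the largest value of $y_*$ allowed by the last four groups of constraints, for given $x$ and $w$. If $w_i$ changes by $t$, feasibility is restored by subtracting $|t|$ from $y^i,\dots,y^m$ and $y_*$. So $V$ is 1-Lipschitz in each $w_i$, and $w=\xi$ is optimal in scenario $\xi$.

For $w=\xi$, the componentwise largest solution is $y^i_v=y^{i-1}_{g_iv}$ if $\xi_i=1$, and $y^i_v=y^{i-1}_v$ otherwise. Indeed, by induction all its entries lie in $[-1,1]$, which makes the other bound on $y^i_v$ redundant. The selected permutations together map $S(P)$ onto $S(P+P_\xi)$. Since $E[\boldsymbol\xi_i]=0$,

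$$Q(x)=\frac1K\sum_\xi V(x,\xi),\qquad V(x,\xi)=\min\{0,\min_Pf_{(\xi,P)}(x)\}\in[-1,0].\tag{7}$$

For each column $(s,J)$ of the design matrix, extend $s$ by zero outside $U_0$ and define $x^{s,J}\in X$ by

$$x^{s,J}_v=\frac1{2\,k!}\Big(s_{v_1}s_{v_2}-\frac1{p^2}\Big)\prod_{j=1}^k\Big(1_J(v_{j+2})-\frac jp\Big).$$

Averaging over $S_a^d$ gives

$$2p^df_a(x^{s,J})=(z_a^2-1)\varphi(n_a)\ge0.\tag{8}$$

In particular $Q(x^{s,J})=0$.

Choose $C$ so that $m^C\ge p^{d+1}$ for large $m$. It suffices to consider an $\varepsilon$-approximate formulation of size $r$ with $\varepsilon=1/(Kp^{d+1})$. Add to it the $2n$ inequalities defining $X$, and the inequality that its objective is at least $-2\varepsilon$. Call the resulting feasible set $\mathcal S$.

Since $\tilde Q(x^{s,J})\ge-\varepsilon$, each $x^{s,J}$ extends to a point of $\mathcal S$. At any point of $\mathcal S$ we have $-2\varepsilon\le\tilde Q(x)\le Q(x)/2+\varepsilon$. By (7), this implies $f_a(x)\ge-6K\varepsilon$ for all $a$. With $\zeta=12/p\le b^{-39}$, the functions $2p^df_a+\zeta$ are therefore nonnegative on $\mathcal S$. By (8), their values at the chosen points form the design matrix. Lemma 2.1 and Theorem 3.1 give

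$$r+2n+2>(1-3\delta/4)N .$$

By (6), $r\ge(1-\delta)\Delta$ for large $m$. □

The variables are required to be nonnegative in [6]. This is achieved by translating $X$ and writing each second-stage variable as a difference. The $O(mn)$ additional inequalities per scenario do not affect (6).

The proof also gives the statement about polytopes announced in the introduction.

**Corollary 4.1** *For every fixed $\delta\in(0,1)$ there are polytopes with an arbitrarily large number $F$ of facets and dimension $(\log F)^{O(1)}$ that are not the projection of any set defined by linear equations and a linear matrix inequality of order less than $(1-\delta)F$.*

PROOF. The polytope $\{x\in X\mid f_a(x)\ge0\text{ for all }a\}$ has $F\le N+2n$ facets. By (8), Lemma 2.1 and Theorem 3.1 with $\zeta=0$, any such description has order at least $(1-3\delta/4)N-1$. For large $m$ this exceeds $(1-\delta)F$. Applying the bound to the description by facets gives $F\ge2^m$, while the dimension is at most $n=m^{O(1)}$. □

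Sampling yields approximate formulations whose size does not depend on the number of scenarios [20]. For the error criterion of Definition 2.1, its dependence on $\varepsilon$ is optimal up to polylogarithmic factors.

**Theorem 4.2** *For every sufficiently small $\varepsilon>0$ there is a two-stage linear problem of input size $\log^{O(1)}(1/\varepsilon)$, with independent two-valued parameters and $-1\le Q\le0$, for which every $\varepsilon$-approximate formulation has size at least $\varepsilon^{-1}/\log^{O(1)}(1/\varepsilon)$. A sample of its scenarios gives an $\varepsilon$-approximate linear formulation of size $\varepsilon^{-1}\log^{O(1)}(1/\varepsilon)$.*

PROOF. Use Theorem 4.1 with $\delta=1/2$ and the largest $m$ for which $\varepsilon\le2^{-m}m^{-C}$. Then $m\le\log_2(1/\varepsilon)$ and $2^{m+1}>\varepsilon^{-1}(m+1)^{-C}$, which proves the lower bound.

For the upper bound, let $\tilde Q$ be the average of $V(\cdot,\xi)$ over $K'$ independently sampled scenarios. The variable $V(x,\boldsymbol\xi)$ lies in $[-1,0]$ and has variance at most $|Q(x)|$. By Bernstein's inequality,

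$$\Pr\{|\tilde Q(x)-Q(x)|>(|Q(x)|+\varepsilon)/2\}\le2e^{-K'\varepsilon/10}.$$

For a suitable $K'=O(\varepsilon^{-1}n\log(1/\varepsilon))$, some sample avoids this event at every point of an $\varepsilon/5$-net of $X$ in the maximum norm. Both $Q$ and $\tilde Q$ are 1-Lipschitz in that norm. On all of $X$ the error is then at most $|Q|/2+\varepsilon/10+\varepsilon/2+2\varepsilon/5=|Q|/2+\varepsilon$. □

### 4.2 Continuous distributions

With continuous distributions there is no finite list of scenarios, and we consider approximation only. As in [6, Theorem 3.2], the random parameters are uniform cost coefficients.

**Theorem 4.3** *For every sufficiently small $\varepsilon>0$ there is a two-stage linear problem of input size $\log^{O(1)}(1/\varepsilon)$ with the following properties. Its only random parameters are independent entries of $\mathbf q$, uniform on $[0,1]$. Its expected value function varies by at most 1 over $X$. Every formulation with absolute error at most $\varepsilon$ on $X$ has size at least $\varepsilon^{-1}/\log^{O(1)}(1/\varepsilon)$.*

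PROOF. In the problem of Theorem 4.2, replace $w_i\le\boldsymbol\xi_i$ by $-1\le w_i\le1$, and replace the objective by

$$y_*+2m\sum_{i=1}^m(2\mathbf q_i-1)w_i .$$

Additional variables $w_i'=4mw_i$ make the random coefficients exactly the $\mathbf q_i$. Write the new expected value function as $m^2+Q'$, noting that $m^2=E[2m\sum_i|2\mathbf q_i-1|]$. Let $\boldsymbol\xi_i$ be the sign of $2\mathbf q_i-1$.

The choice $w=\xi$ shows that $Q'\ge Q$. Since $V\le0$, the second-stage value never exceeds $2m\sum_i|2q_i-1|$. With probability at least $1/2$, and independently of the signs, $2m|2\mathbf q_i-1|\ge1$ for all $i$. In that event $w=\xi$ is optimal, because $V$ is 1-Lipschitz in each $w_i$. Hence

$$Q\le Q'\le Q/2 .$$

Subtracting $m^2$ from the objective of a formulation with absolute error $\varepsilon$ therefore gives an $\varepsilon$-approximate formulation of $Q$. Theorem 4.2 applies. □

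### 4.3 Networks with failing edges

We finish with the kind of randomness behind [6, Theorem 3.1]. Capacities are installed in the first stage, some edges then fail, and the second stage sends a maximum flow. Here we obtain the optimal exponent up to $\delta$, rather than the optimal constant.

**Theorem 4.4** *For every fixed $\delta\in(0,1)$ and infinitely many $m$ there is an acyclic network of size polynomial in $m$ with the following property. Exactly $m$ edges can fail, independently and with probability $1/2$. The capacities $x$ of certain other edges range over a box $X$. Every exact formulation of the expected maximum flow $Q(x)$ has size at least $2^{(1-\delta)m}$.*

PROOF. We first find a design among the scenarios. Choose an even constant $c$ such that $\alpha=\binom c{c/2}$ satisfies

$$(1-\delta/4)\log_2\alpha-1\ge(1-\delta/2)c .$$

Let $m=cm'$, and divide $\{1,\dots,m\}$ into $m'$ blocks of length $c$. Call a subset $\omega$ *balanced* if it contains half of every block. There are $\alpha^{m'}$ balanced sets. At most $2^{m'}\alpha^{\delta m'/4}$ of them differ from a given one in fewer than $\delta m'/4$ blocks. Greedy selection thus gives a family $\Omega$ of at least $2^{(1-\delta/2)m}$ balanced sets, any two differing in at least $\delta m'/4$ blocks.

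Put $b=4m+1$ and $p=b^{154}$. For $j=1,\dots,p$, let $L_j$ be a union of $\lceil(4/\delta)\ln(4p)\rceil$ blocks, all chosen independently and uniformly. Two members of $\Omega$ agree on $L_j$ with probability at most $1/(4p)$. They agree on $2m$ or more of the $L_j$ with probability at most $4^{-2m}$. There are at most $4^m$ pairs, so we can fix the $L_j$ such that this happens for no pair. Define

$$U=\{(j,Y)\mid Y\subseteq L_j\},\qquad U_0=\{(j,Y)\in U\mid j\le b^{10}\},\qquad S_\omega=\{(j,\omega\cap L_j)\mid1\le j\le p\}.$$

The sets $S_\omega$, $\omega\in\Omega$, form a $b$-design. Take $k$ from Theorem 3.1 applied with $1/6$, and put $d=k+2$.

Let $\mathcal F$ consist of the nonempty sets contained in a single block or in a union of at most $d$ of the $L_j$. As $|L_j|=O(\log m)$, this family has polynomial size. The network has a source, a collector, a sink, nodes $1,\dots,m$, and a node for each $F\in\mathcal F$. Its edges are:

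- from the source to each $i$, with capacity $2|\mathcal F|$, subject to failure;
- from $i$ to each $F\ni i$, with capacity $2|\mathcal F|$;
- from each $F$ to the collector, with capacity $x_F\in[0,2]$;
- from the collector to the sink, with capacity $x_0\in[0,2|\mathcal F|]$.

If $\omega$ is the set of surviving source edges, the maximum flow is

$$x_0+\min\{0,f_\omega(x)\},\qquad f_\omega(x)=\sum_{F\cap\omega\ne\emptyset}x_F-x_0 .$$

Call a function of $\omega$ *representable* if it equals $\omega\mapsto f_\omega(x')$ for some real vector $x'$. These functions form a linear space containing the constants and the indicators of $F\cap\omega=\emptyset$ for $F\in\mathcal F$. The space therefore contains every function that depends only on one block, or only on a union of at most $d$ of the $L_j$. In particular it contains the imbalance $\sum_B(|\omega\cap B|-c/2)^2$, where $B$ runs over the blocks. Expanding the product shows that it also contains $(z_\omega^2-1)\varphi(n_\omega)$, for each $(s,J)$. Let $x'(s,J)$ represent the latter function.

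Set all $x_F=1$. The family $\mathcal F$ is invariant under permutations within blocks, so one choice of $x_0$ makes $f_\omega(x)=0$ for all balanced $\omega$. This point is interior to $X$. Adding a small multiple of a vector representing the imbalance gives an interior point $x^\circ$ with $f_\omega(x^\circ)=0$ exactly when $\omega$ is balanced. Define the linear function

$$Q_0(x)=x_0+2^{-m}\sum_{\omega:\,f_\omega(x^\circ)<0}f_\omega(x).$$

Every scenario contributes a nonpositive term to $Q-Q_0$, and a balanced $\omega$ contributes $2^{-m}\min\{0,f_\omega\}$.

Choose $\gamma>0$ so small that all the points $x^{s,J}=x^\circ+\gamma x'(s,J)$ lie in $X$ and keep the sign of $f_\omega$ for every unbalanced $\omega$. For balanced $\omega$ we have $f_\omega(x^{s,J})=\gamma(z_\omega^2-1)\varphi(n_\omega)\ge0$. Hence $Q=Q_0$ at these points.

Take an exact formulation of size $r$, and let $\zeta=b^{-39}$. Add the bounds defining $X$, and the inequality that the objective is at least $Q_0(x)-2^{-m}\gamma\zeta$. Each $x^{s,J}$ extends to a feasible point. The functions $f_\omega/\gamma+\zeta$, $\omega\in\Omega$, are nonnegative on the feasible set, and their values at these points form the design matrix. By Lemma 2.1 and Theorem 3.1,

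$$r+2|\mathcal F|+4>|\Omega|/2\ge2^{(1-\delta/2)m-1}.$$

For large $m$ this gives $r\ge2^{(1-\delta)m}$. □

## 5 Postlude

Dyer and Stougie attribute the hardness of two-stage problems to the gap between a short description by independent parameters and a long description by scenarios. Theorem 4.1 shows that, in the worst case, linear and semidefinite reformulation cannot shorten the long description by any fixed fraction. The bound cannot be raised above $\Delta$, which the deterministic equivalent attains.

The bounds concern a single program that represents $Q$ on all of $X$. They do not bound the running time of methods that generate constraints for one objective, and they do not cover formulations with integer variables. The degree of the polynomial bounding the input size is large and depends on $\delta$.

Shmoys and Swamy [21] prove a lower bound for approximation schemes that see the distribution only through a sampling oracle. There the obstacle is that rare scenarios go unobserved. In Theorem 4.2 the distribution is known completely, and size about $1/\varepsilon$ is still needed to write the approximation down. If only absolute error is allowed, standard sampling bounds have order $1/\varepsilon^2$ [20], while our lower bound remains of order $1/\varepsilon$. We do not know the correct exponent in that case.

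## References

[1] G. Angulo. On a class of stochastic programs with exponentially many scenarios. arXiv:2004.01103, 2020.

[2] C. H. Bennett, E. Bernstein, G. Brassard, and U. Vazirani. Strengths and weaknesses of quantum computing. *SIAM Journal on Computing*, 26:1510–1523, 1997.

[3] C. Buchheim. On the complexity of two-stage stochastic linear optimization with small second stage. arXiv:2605.25028, 2026.

[4] K. L. Clarkson. Las Vegas algorithms for linear and integer programming when the dimension is small. *Journal of the ACM*, 42:488–499, 1995.

[5] M. B. Cohen, Y. T. Lee, C. Musco, C. Musco, R. Peng, and A. Sidford. Uniform sampling for matrix approximation. In *Innovations in Theoretical Computer Science*, 2015.

[6] M. Dyer and L. Stougie. Computational complexity of stochastic programming problems. *Mathematical Programming*, 106:423–432, 2006.

[7] Exponential lower bounds for linear and semidefinite formulations and their approximations via bounded independence. Preprint, arXiv:2612.35578, 2026.

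[8] S. Fiorini, S. Massar, S. Pokutta, H. R. Tiwary, and R. de Wolf. Exponential lower bounds for polytopes in combinatorial optimization. *Journal of the ACM*, 62(2), 2015.

[9] J. Gouveia, P. A. Parrilo, and R. R. Thomas. Lifts of convex sets and cone factorizations. *Mathematics of Operations Research*, 38:248–264, 2013.

[10] D. Grigoriev. Complexity of Positivstellensatz proofs for the knapsack. *Computational Complexity*, 10:139–154, 2001.

[11] G. A. Hanasusanto, D. Kuhn, and W. Wiesemann. A comment on "Computational complexity of stochastic programming problems". *Mathematical Programming*, 159:557–569, 2016.

[12] V. Kaibel and S. Weltge. A short proof that the extension complexity of the correlation polytope grows exponentially. *Discrete & Computational Geometry*, 53:397–401, 2015.

[13] P. K. Kothari and A. D. Lin. Exponential lower bounds on semidefinite programming relaxations for CSPs. arXiv:2612.02300, 2026.

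[14] D. Kunisky and C. Moore. The spectrum of the Grigoriev–Laurent pseudomoments. arXiv:2203.05693, 2022.

[15] M. Kwan, L. Sauermann, and Y. Zhao. Extension complexity of low-dimensional polytopes. *Transactions of the American Mathematical Society*, 375, 2022. arXiv:2006.08836.

[16] M. Laurent. Lower bound for the number of iterations in semidefinite hierarchies for the cut polytope. *Mathematics of Operations Research*, 28:871–883, 2003.

[17] J. R. Lee, P. Raghavendra, and D. Steurer. Lower bounds on the size of semidefinite programming relaxations. In *ACM Symposium on Theory of Computing*, 2015. arXiv:1411.6317.

[18] N. Nisan and A. Wigderson. Hardness vs randomness. *Journal of Computer and System Sciences*, 49:149–167, 1994.

[19] OpenAI. Exponential PSD rank of positively shifted matching matrices. Preprint, github.com/openai/math, 2026.

[20] A. Shapiro and A. Nemirovski. On complexity of stochastic programming problems. In V. Jeyakumar and A. Rubinov, editors, *Continuous Optimization*, pages 111–146. Springer, 2005.

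[21] D. B. Shmoys and C. Swamy. An approximation scheme for stochastic linear programming and its application to stochastic integer programs. *Journal of the ACM*, 53:978–1012, 2006.

[22] M. Yannakakis. Expressing combinatorial optimization problems by linear programs. *Journal of Computer and System Sciences*, 43:441–466, 1991.
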